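\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\abr}[1]{\left\langle#1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\textbf{A Direct Convergence Proof for Stochastic Proximal Point Methods\\
under Expected Similarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadiev, Condat and Richt\'arik proved that the loopless variance-reduced
proximal point method converges linearly for strongly monotone inclusions
under expected similarity. We reprove this theorem, with the same assumptions
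and constants, by writing the iteration as an equality of two vectors and
squaring it. The proof uses no auxiliary lemma, no contractivity of resolvents
and no martingale theory. The same computation gives their other three
convergence theorems. We also show that the almost sure part of the statement
needs a restriction on the stepsize.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cX$ be a finite-dimensional real Hilbert space, and let $A_\xi$ be
set-valued monotone operators on $\cX$, indexed by a random variable $\xi$ with
law $\cD$. The problem is to
\begin{equation}\label{eq:problem}
 \text{find } x^\star\in\cX \text{ with } 0\in A(x^\star),
 \qquad A\eqdef\E_{\xi\sim\cD}[A_\xi].
\end{equation}
We speak of the \emph{finite-sum case} when $\cD$ is uniform on
$[n]\eqdef\{1,\ldots,n\}$. \citet{scr} analyzed four methods for
\eqref{eq:problem}, each evaluating one sampled resolvent per iteration. Their
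main result under expected similarity is the linear convergence of L-SVRP,
Theorem~\ref{th:svrp} below. We prove it from the definitions in
Appendix~\ref{app:main}, which depends on no other result of this paper.
Theorems~\ref{th:sppm}--\ref{th:saga} are all due to \citet{scr} and keep their
original numbers.

\subsection{Motivation}

The original proof has five stages. It shows that the resolvent of a strongly
monotone operator is a contraction, represents $x^\star$ as the resolvent of a
shifted point, and compares the two resolvent values in mean square. It then
merges the result with a second recursion, for the snapshot, and finally
invokes a supermartingale convergence theorem
\citep[Proposition A.4.5]{ber15}.

We work with the equation that defines the step. With the origin placed at
$x^\star$, a step from $x$ to $x^+$ reads
\[
 (1+\gamma\mu)\,x^+ +\gamma b \;=\; x+\gamma e,
 \qquad\text{where}\quad \abr{b,x^+}\ge0 \quad\text{and}\quad \E[e]=0 .
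\]
After squaring, one cross term is nonnegative and the other has mean zero. This
replaces the first three stages. The Lyapunov function is then averaged in one
line, and almost sure convergence follows by summing a geometric series.

The gain is in economy of means. The earlier proof is already short, and the
devices used here are known. Squaring the resolvent equation is classical
\citep{min62,roc76}. Its closest use is by \citet[eq.~(8)]{cr}, who apply it to
Point-SAGA and continue with an inequality for smooth strongly convex
functions. Here the term $\mu x^+$ is split off before squaring, which gives
the factor $(1+\gamma\mu)^2$ with no smoothness. Deducing almost sure
convergence from summable expectations is a textbook argument.

One clause of the original statements has to be corrected. Almost sure
convergence is asserted there for every stepsize. We state it when the
contraction factor is less than $1$, which is how the original argument
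concludes. Section~\ref{sec:as} shows that the unrestricted assertion is false
for Theorems~\ref{th:oc} and~\ref{th:svrp}, and extends the range in which it
holds. The bounds in expectation are proved for all stepsizes.

\section{Definitions and Assumptions}

\subsection{Monotone Operators}

An operator $B:\cX\to2^\cX$ is \emph{$\mu$-strongly monotone} if
\begin{equation}\label{eq:mono}
 \abr{u-v,x-y}\ge\mu\sqn{x-y}\qquad\text{whenever } u\in B(x),\ v\in B(y).
\end{equation}
It is \emph{monotone} if this holds with $\mu=0$, and \emph{maximally} so if it
has no proper monotone extension; see \citet{bc}. A \emph{selection at $x$} is
an integrable family $(a_\xi)$ with $a_\xi\in A_\xi(x)$ for almost every $\xi$.
The set $A(x)$ consists of the means of these selections. Thus $x^\star$ solves
\eqref{eq:problem} exactly when some selection at $x^\star$ has mean zero.

\begin{assumption}[strong monotonicity]\label{as:mono}
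For some $\mu>0$, every $A_\xi$ is maximally monotone and $\mu$-strongly
monotone. Problem~\eqref{eq:problem} has a solution $x^\star$, necessarily
unique.
\end{assumption}

\subsection{The Resolvent Step}

Fix a stepsize $\gamma>0$. Throughout the paper,
\[
 q\eqdef1+\gamma\mu .
\]
All four methods draw $\xi^k\sim\cD$, form a correction $h^k$, and set
\begin{equation}\label{eq:step}
 x^{k+1}\eqdef(I+\gamma A_{\xi^k})^{-1}(x^k+\gamma h^k).
\end{equation}
By the definition of the inverse, this means that
\begin{equation}\label{eq:implicit}
 x^{k+1}+\gamma g^k=x^k+\gamma h^k
 \qquad\text{for some } g^k\in A_{\xi^k}(x^{k+1}).
\end{equation}
The step is well defined because $I+\gamma B$ has a single-valued inverse on
all of $\cX$ when $B$ is maximally monotone \citep{min62}. The proofs use only
\eqref{eq:implicit}.

As usual, initial data are deterministic, and samples and coins are independent
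of each other and of the past. The selection used at iteration $k$ is fixed
before $\xi^k$ is drawn, and the iterates are assumed measurable. We write
$\E_k$ for the expectation given everything that precedes this draw.

\subsection{Similarity Between Operators}

Both of the following conditions come from \citet{scr}.

\begin{assumption}[expected similarity]\label{as:sim}
There is $\delta>0$ with the following property. To every $x\in\cX$ and every
selection $(a_\xi)$ at $x$, with mean $a$, there corresponds a selection
$(a^\star_\xi)$ at $x^\star$, with mean zero, such that
\[
 \E_{\xi\sim\cD}\sqn{a_\xi-a-a_\xi^\star}\le\delta^2\sqn{x-x^\star}.
\]
\end{assumption}

\begin{assumption}[average similarity]\label{as:avg}
In the finite-sum case, there is $\tilde\delta>0$ with the following property.
To all $x_i\in\cX$ and $a_i\in A_i(x_i)$, $i\in[n]$, there correspond
$a_i^\star\in A_i(x^\star)$, summing to zero, such that
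\[
 \frac1n\sum_{i=1}^n\Big\|a_i-\frac1n\sum_{j=1}^n a_j-a_i^\star\Big\|^2
 \le\frac{\tilde\delta^2}{n}\sum_{i=1}^n\sqn{x_i-x^\star}.
\]
\end{assumption}

\section{The Stochastic Proximal Point Method (SPPM)}

SPPM is the iteration \eqref{eq:step} with $h^k=0$.

\begin{theorem}\label{th:sppm}
Suppose that Assumption~\ref{as:mono} holds. Let $(a_\xi^\star)$ be a selection
at $x^\star$ with mean zero and
$\sigma_\star^2\eqdef\E_{\xi\sim\cD}\|a_\xi^\star\|^2<\infty$. For all
$\gamma>0$, $x^0\in\cX$ and $k\ge0$, SPPM satisfies
\[
 \E\sqn{x^k-x^\star}\le q^{-2k}\sqn{x^0-x^\star}
 +\frac{1-q^{-2k}}{q^2-1}\,\gamma^2\sigma_\star^2 .
\]
\end{theorem}

For strongly convex minimization, \citet{kj} had obtained a bound of this type
with $q^{-k}$ in place of $q^{-2k}$. \citet{tov} analyze SPPM under similarity
when only the mean function is strongly convex, a setting we do not treat.

\section{SPPM with Operator Correction (SPPM-OC)}

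SPPM-OC picks a selection $(a_\xi^k)$ at $x^k$, with mean $a^k$, and performs
\eqref{eq:step} with $h^k\eqdef a^k_{\xi^k}-a^k$. The correction removes the
additive term of Theorem~\ref{th:sppm}.

\begin{theorem}\label{th:oc}
Suppose that Assumptions~\ref{as:mono} and~\ref{as:sim} hold. For all
$\gamma>0$, $x^0\in\cX$ and $k\ge0$, SPPM-OC satisfies
\[
 \E\sqn{x^k-x^\star}\le\rho^k\sqn{x^0-x^\star},
 \qquad \rho\eqdef\frac{1+\gamma^2\delta^2}{q^2}.
\]
If $\rho<1$, then $x^k\to x^\star$ almost surely.
\end{theorem}

The stepsize $\gamma=\mu/\delta^2$ gives $\rho=\delta^2/(\delta^2+\mu^2)$. The
cost is one evaluation of $A$ per iteration.

\section{The Loopless Variance-Reduced Method (L-SVRP)}

L-SVRP computes its correction at a snapshot $w^k$, refreshed with probability
$p$. For differentiable convex functions it is due to \citet{kj}; see also
\citet{tra}. Algorithm~\ref{alg:svrp} is the set-valued version of
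\citet{scr}.\footnote{Their listing has $a^0\in A(x^0)$, but its first
iteration asks for a selection at $w^0$ with mean $a^0$. It can therefore be
run only if $a^0\in A(w^0)$.} With $p=1$ and $w^0=x^0$, it is SPPM-OC.

\begin{algorithm}[H]
\caption{L-SVRP}\label{alg:svrp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma>0$, $p\in(0,1]$, $x^0,w^0\in\cX$, $a^0\in A(w^0)$
\FOR{$k=0,1,\ldots$}
\STATE Take a selection $(a_\xi^k)$ at $w^k$ with mean $a^k$
\STATE Draw $\xi^k\sim\cD$ and compute $x^{k+1}$ by \eqref{eq:step} with
       $h^k\eqdef a_{\xi^k}^k-a^k$
\STATE With probability $p$, set $w^{k+1}\eqdef x^{k+1}$ and take any
       $a^{k+1}\in A(x^{k+1})$
\STATE Otherwise, set $(w^{k+1},a^{k+1})\eqdef(w^k,a^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[main theorem]\label{th:svrp}
Suppose that Assumptions~\ref{as:mono} and~\ref{as:sim} hold. Run L-SVRP with
any $\gamma>0$, $p\in(0,1]$ and initial data, and put
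\[
 V^k\eqdef\sqn{x^k-x^\star}+\frac{\gamma\mu}{p}\sqn{w^k-x^\star},\qquad
 \rho\eqdef\max\left\{\frac1{1+\gamma\mu},\
 1-p+\frac{\gamma\delta^2p}{\mu(1+\gamma\mu)}\right\}.
\]
Then $\E[V^k]\le\rho^kV^0$ for every $k\ge0$. If $\rho<1$, then
$x^k\to x^\star$ and $w^k\to x^\star$ almost surely.
\end{theorem}

We have $\rho<1$ exactly when $\gamma(\delta^2-\mu^2)<\mu$. The two terms of
the maximum agree for
\begin{equation}\label{eq:gamma}
 \gamma=\frac{p\mu}{p\delta^2+(1-p)\mu^2},\qquad\text{and then}\qquad
 \frac1{1-\rho}=\frac{\delta^2}{\mu^2}+\frac1p .
\end{equation}
This recovers the iteration complexity
$\mathcal O\big((\delta^2/\mu^2+1/p)\log(V^0/\epsilon)\big)$.

The analysis of \citet{kj} rests on contractivity of the proximity operator. It
also allows inexact steps, which we do not consider. \citet{rsd} simplified
that analysis for exact steps and differentiable functions. They obtain the
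rate from a general theorem on two coupled recursions, with six parameters and
a free Lyapunov weight, whose hypotheses are then checked for each method.

Our proof and that of \citet{scr} both pass through the inequality
\begin{equation}\label{eq:shared}
 q^2\,\E_k\sqn{x^{k+1}-x^\star}
 \le\sqn{x^k-x^\star}+\gamma^2\delta^2\sqn{w^k-x^\star}.
\end{equation}
For $\gamma\le\mu/\delta^2$, any proof of Theorem~\ref{th:svrp} also proves
this inequality. Indeed, some $p\in(0,1]$ then satisfies \eqref{eq:gamma}, and
for this $p$ the claim $\E[V^1]\le\rho V^0$ is a rearrangement of
\eqref{eq:shared} at an arbitrary initial state.

Our proof applies \eqref{eq:mono} only with $y=x^\star$. It therefore holds
unchanged under this weaker condition, in any real Hilbert space, for any
measurable choice of solutions of \eqref{eq:implicit}. An example on $\R$ is
$A_\xi(x)=(2+\sin x)x+c_\xi$ with $\E[c_\xi]=0$. These operators are not
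monotone, and their resolvents are not even single-valued.

\section{Point-SAGA}

Point-SAGA \citep{def16} applies in the finite-sum case. It keeps a table of
elements $a_i^k\in A_i(w_i^k)$, $i\in[n]$. At iteration $k$ it draws $i=\xi^k$
and performs \eqref{eq:step} with $h^k\eqdef a_i^k-\frac1n\sum_j a_j^k$. It
then sets $w_i^{k+1}\eqdef x^{k+1}$ and stores any $a_i^{k+1}\in A_i(x^{k+1})$,
for instance $g^k$. The other entries do not change.

\begin{theorem}\label{th:saga}
Suppose that Assumptions~\ref{as:mono} and~\ref{as:avg} hold. Run Point-SAGA
with any $\gamma>0$ and initial data, and put
\[
 V^k\eqdef\sqn{x^k-x^\star}+\gamma\mu\sum_{i=1}^n\sqn{w_i^k-x^\star},\qquad
 \rho\eqdef\max\left\{\frac1q,\
 1-\frac1n+\frac{\gamma\tilde\delta^2}{n\mu q}\right\}.
\]
Then $\E[V^k]\le\rho^kV^0$ for every $k\ge0$. If $\rho<1$, then $x^k$ and every
$w_i^k$ tend to $x^\star$ almost surely.
\end{theorem}

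The table plays the role of a snapshot with $p=1/n$, a point of view taken for
gradient methods by \citet{hof}. In particular, \eqref{eq:gamma} applies with
$p=1/n$ and $\delta=\tilde\delta$.

\section{Almost Sure Convergence with Large Stepsizes}\label{sec:as}

The condition $\rho<1$ cannot simply be deleted from Theorems~\ref{th:oc}
and~\ref{th:svrp}. Take $\cX=\R$, $n=2$, $A_1(x)=x$ and $A_2(x)=15x$.
Assumptions~\ref{as:mono} and~\ref{as:sim} hold with $x^\star=0$, $\mu=1$ and
$\delta=7$. Let $\gamma=p=1$ and $x^0=w^0=1$. Then $h^k=\mp7x^k$, so $x^{k+1}$
equals $-3x^k$ or $x^k/2$ with equal probabilities. By the strong law of large
numbers,
\[
 \frac1k\log|x^k|\to\frac12\log\frac32>0\qquad\text{almost surely},
\]
and the iterates diverge. The condition can, however, be relaxed. The next
result is not needed for Theorems~\ref{th:sppm}--\ref{th:saga}.

\begin{proposition}\label{pr:as}
\emph{(i)} The almost sure conclusion of Theorem~\ref{th:svrp} holds whenever
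$\gamma(\delta^2-\mu^2)<2\mu$. So does that of Theorem~\ref{th:saga}, with
$\tilde\delta$ in place of $\delta$.

\emph{(ii)} If Point-SAGA always stores $a_{\xi^k}^{k+1}=g^k$, as it must for
single-valued operators, then the almost sure conclusion of
Theorem~\ref{th:saga} holds for every $\gamma>0$, under
Assumption~\ref{as:mono} alone.
\end{proposition}

For gradients, the range in (i) also follows from \citet[Theorem 1]{rsd} by
tuning their Lyapunov weight. Part (ii) adapts the computation of \citet{cr} to
monotone operators. We do not claim that the range in (i) is optimal.

\begin{thebibliography}{99}

\bibitem[Bauschke and Combettes(2017)]{bc}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, 2nd edition, 2017.

\bibitem[Bertsekas(2015)]{ber15}
D.~P. Bertsekas. \emph{Convex Optimization Algorithms}. Athena Scientific, 2015.

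\bibitem[Condat and Richt\'arik(2024)]{cr}
L.~Condat and P.~Richt\'arik.
A simple linear convergence analysis of the Point-SAGA algorithm.
arXiv:2405.19951, 2024.

\bibitem[Defazio(2016)]{def16}
A.~Defazio. A simple practical accelerated method for finite sums.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Hofmann et~al.(2015)]{hof}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams.
Variance reduced stochastic gradient descent with neighbors.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Khaled and Jin(2023)]{kj}
A.~Khaled and C.~Jin.
Faster federated optimization under second-order similarity.
In \emph{International Conference on Learning Representations}, 2023.
arXiv:2209.02257.

\bibitem[Minty(1962)]{min62}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Richt\'arik et~al.(2024)]{rsd}
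P.~Richt\'arik, A.~Sadiev, and Y.~Demidovich.
A unified theory of stochastic proximal point methods without smoothness.
arXiv:2405.15941, 2024.

\bibitem[Rockafellar(1976)]{roc76}
R.~T. Rockafellar. Monotone operators and the proximal point algorithm.
\emph{SIAM J. Control Optim.}, 14(5):877--898, 1976.

\bibitem[Sadiev et~al.(2024)]{scr}
A.~Sadiev, L.~Condat, and P.~Richt\'arik.
Stochastic proximal point methods for monotone inclusions under expected
similarity. arXiv:2405.14255, 2024.

\bibitem[Tovmasyan et~al.(2025)]{tov}
Z.~Tovmasyan, G.~Malinovsky, L.~Condat, and P.~Richt\'arik.
Revisiting stochastic proximal point methods: Generalized smoothness and
similarity. arXiv:2502.03401, 2025.

\bibitem[Traor\'e et~al.(2023)]{tra}
C.~Traor\'e, V.~Apidopoulos, S.~Salzo, and S.~Villa.
Variance reduction techniques for stochastic proximal point algorithms.
arXiv:2308.09310, 2023.

\end{thebibliography}

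\appendix
\section*{Appendix}

In all proofs, we translate the origin so that $x^\star=0$.

\section{Proof of Theorem~\ref{th:svrp}}\label{app:main}

Condition on the past, so that $x^k$, $w^k$ and the selection $(a^k_\xi)$ at
$w^k$ are fixed. Let $(a_\xi^\star)$ correspond to this selection in
Assumption~\ref{as:sim}. Subtracting $\gamma a^\star_{\xi^k}$ from both sides
of \eqref{eq:implicit} gives
\begin{equation}\label{eq:identity}
 q\,x^{k+1}+\gamma\underbrace{\big(g^k-a^\star_{\xi^k}-\mu x^{k+1}\big)}_{b}
 \;=\;x^k+\gamma\underbrace{\big(h^k-a^\star_{\xi^k}\big)}_{e}.
\end{equation}
Square both sides. On the left, $\abr{b,x^{k+1}}\ge0$ by \eqref{eq:mono}. On
the right, $\E_k[e]=0$. Hence
\begin{equation}\label{eq:square}
 q^2\,\E_k\sqn{x^{k+1}}\le\sqn{x^k}+\gamma^2\,\E_k\sqn{e}
 \le\sqn{x^k}+\gamma^2\delta^2\sqn{w^k},
\end{equation}
where the last step is Assumption~\ref{as:sim}. The new snapshot is $x^{k+1}$
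with probability $p$ and $w^k$ otherwise, so
\begin{equation}\label{eq:lyap}
\begin{aligned}
 \E_k[V^{k+1}]&=q\,\E_k\sqn{x^{k+1}}+(1-p)\frac{\gamma\mu}{p}\sqn{w^k}\\
 &\le\frac1q\sqn{x^k}
 +\Big(1-p+\frac{\gamma\delta^2p}{\mu q}\Big)\frac{\gamma\mu}{p}\sqn{w^k}
 \;\le\;\rho V^k .
\end{aligned}
\end{equation}
Therefore $\E[V^k]\le\rho^kV^0$.\footnote{The family $(a^\star_\xi)$ does not
appear in \eqref{eq:lyap}, so it need not depend measurably on the past.} If
$\rho<1$, the nonnegative series $\sum_kV^k$ has expectation at most
$V^0/(1-\rho)$. It is thus finite almost surely, and its terms tend to zero.
\qed

\section{Proofs of Theorems~\ref{th:sppm}, \ref{th:oc} and~\ref{th:saga}}
\label{app:others}

The first inequality of \eqref{eq:square} holds for any correction with
$\E_k[h^k]=0$ and any selection $(a_\xi^\star)$ at $x^\star$ with mean zero.

\paragraph{Theorem~\ref{th:sppm}.}
Here $e=-a^\star_{\xi^k}$, so
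$q^2\,\E\sqn{x^{k+1}}\le\E\sqn{x^k}+\gamma^2\sigma_\star^2$. Iterate, and use
$\sum_{j=1}^kq^{-2j}=(1-q^{-2k})/(q^2-1)$. \qed

\paragraph{Theorem~\ref{th:oc}.}
With $w^k=x^k$, inequality \eqref{eq:square} reads
$\E_k\sqn{x^{k+1}}\le\rho\sqn{x^k}$. Iterate and sum as above. \qed

\paragraph{Theorem~\ref{th:saga}.}
Let $(a_i^\star)$ correspond to the current table in Assumption~\ref{as:avg}.
Then \eqref{eq:square} holds with $\delta=\tilde\delta$ and with
$\frac1n\sum_i\sqn{w_i^k}$ in place of $\sqn{w^k}$. Moreover,
\[
 V^{k+1}=q\sqn{x^{k+1}}+\gamma\mu\sum_{j\ne\xi^k}\sqn{w_j^k}.
\]
Averaging over $\xi^k$ gives \eqref{eq:lyap} with the same replacements and
$p=1/n$. Iterate and sum as above. \qed

\section{Proof of Proposition~\ref{pr:as}}

In each case we find $U^k\ge0$ and a constant $\eta>0$ such that
\begin{equation}\label{eq:descent}
 \E_k[U^{k+1}]\le U^k-\eta\,\E_k\sqn{x^{k+1}} .
\end{equation}
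Taking expectations and summing gives
$\E\sum_{k\ge1}\sqn{x^k}\le U^0/\eta$, so $x^k\to0$ almost surely. The snapshot,
or each point of the table, is almost surely reset to the new iterate
infinitely often. It therefore tends to $0$ as well.

\paragraph{(i)}
Let $c\eqdef\gamma^2\delta^2$ and $U^k\eqdef\sqn{x^k}+\frac cp\sqn{w^k}$. Then
\[
 \E_k[U^{k+1}]=U^k+(1+c)\,\E_k\sqn{x^{k+1}}-\sqn{x^k}-c\sqn{w^k}.
\]
By \eqref{eq:square}, inequality \eqref{eq:descent} holds with
$\eta=q^2-1-c=\gamma\big(2\mu-\gamma(\delta^2-\mu^2)\big)>0$. For Point-SAGA,
make the replacements of Appendix~\ref{app:others}.

\paragraph{(ii)}
Fix one selection $(a_i^\star)$ at $x^\star$ with mean zero, and put
$d_i^k\eqdef a_i^k-a_i^\star$. Identity \eqref{eq:identity} becomes
\[
 x^{k+1}+\gamma d_{\xi^k}^{k+1}
 =x^k+\gamma\Big(d^k_{\xi^k}-\frac1n\sum_{j=1}^n d_j^k\Big).
\]
Square it, use \eqref{eq:mono} on the left, and bound the variance by the
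second moment on the right:
\[
 (1+2\gamma\mu)\,\E_k\sqn{x^{k+1}}+\gamma^2\,\E_k\big\|d^{k+1}_{\xi^k}\big\|^2
 \le\sqn{x^k}+\frac{\gamma^2}{n}\sum_{j=1}^n\sqn{d_j^k}.
\]
Add $\gamma^2\,\E_k\sum_{j\ne\xi^k}\|d_j^{k+1}\|^2
=\gamma^2(1-\frac1n)\sum_j\|d_j^k\|^2$. The result is \eqref{eq:descent} with
$U^k\eqdef\sqn{x^k}+\gamma^2\sum_j\|d_j^k\|^2$ and $\eta=2\gamma\mu$. \qed

\end{document}
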